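# Legendre Functions and the Method of Random Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Borwein observed that the Pythagorean means are Bregman projections onto the diagonal of a product space. We determine which means arise in this way. In higher dimensions, the axioms of Kolmogorov and Nagumo produce conserved quantities but no convex function. We show that the convex function is forced by the behaviour of repeated averaging. Our means are continuous, associative and cancellative, and act on weighted data of finitely many types. No smoothness or variational principle is assumed.

On a manifold, suppose that no proper subset with more than one point is closed under averaging. If pairwise averaging converges for every finite population and every order that uses each pair infinitely often, then the mean minimizes a strictly convex entropy.

On an open convex set, a mean defines a relaxation method for difference equations. This method has no cycles exactly when the mean has a block triangular generator whose diagonal blocks are gradients of strictly convex functions. It is well posed and stable, uniformly in the number of unknowns, exactly when the mean is the Bregman mean of Legendre functions. We also determine the matrix weights for which pairwise averaging always converges.

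*Keywords:* Bregman projection, entropy, Kolmogorov–Nagumo theorem, Legendre function, quasi-arithmetic mean, random projections.

*2020 Mathematics Subject Classification:* Primary 26E60, 52A41; Secondary 39B22, 65K05, 90C25.

## 1. Introduction

Let $f_1,\dots,f_N$ be Legendre functions whose domains have the same interior, and let $\lambda_1,\dots,\lambda_N>0$. The Bregman projection of $(x_1,\dots,x_N)$ onto the diagonal, with respect to $\sum_i\lambda_if_i(x_i)$, is the point $(z,\dots,z)$ with

$$\sum_i\lambda_i\nabla f_i(z)=\sum_i\lambda_i\nabla f_i(x_i).$$

We call $z$ a *Bregman mean*. Bauschke and Borwein (Section 7.1 in [4]) noticed that the arithmetic, geometric and harmonic means have this form. Their convergence theorem shows that, if the conjugates have open domains, one can compute $z$ by the *method of random averaging*:

> Pick two of the points, replace both by their mean, and continue in any order that uses each pair infinitely often.

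The method makes sense for every mean. Its convergence proof, however, rests on a convex function that the method never evaluates.

On the real line this function comes for free. By the theorem of Kolmogorov [12] and Nagumo [15], continuity, symmetry, reflexivity, strict monotonicity and associativity force the form $T^{-1}(\frac1N\sum_iTx_i)$, and a continuous increasing $T$ is the derivative of a convex function. Matkowski and Páles [14] treat a different generator for each variable, and Kiss and Shulman [11] dispense with continuity.

In higher dimensions, associativity and cancellation still yield a generator $T$; see Stone [20] and Sigmon [19]. But any homeomorphism onto an open convex set can occur, and very few of these are gradients. Nielsen [17] takes the gradient form as the definition. Neyman and Roughgarden [16] axiomatize it for probability forecasts, with cyclic monotonicity among the axioms in the multidimensional case.

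*Our aim is to recover the convex functions from the mean alone, by asking only that averaging behave well.*

Section 2 states the axioms and constructs generators.

Section 3 contains the central argument. If a certain finite system of linear inequalities has only trivial solutions, then some finite population can be kept in motion forever by averaging. Otherwise there is a maximum principle or an entropy.

Section 4 applies this to means on a manifold. Suppose no proper subset with more than one point is closed under averaging. Then absence of cycles is equivalent to the existence of a strictly convex entropy, and convergence of random averaging implies both (Theorem 4.2). In physical terms, the approach to equilibrium under pairwise contact implies the maximum entropy principle.

Section 5 treats means on an open convex set, where the diagonal can be translated. Theorem 5.4 classifies the means for which the resulting relaxation method has no cycles.

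Section 6 gives examples and settles the case of matrix weights. In one example, averaging diverges although its linearization at every consensus is a method of orthogonal projections.

Our main result is Theorem 7.2. A mean on an open convex set is the Bregman mean of Legendre functions if and only if its relaxation method is well posed and uniformly stable. For irreducible means, absence of cycles can replace stability.

Throughout, $E=\mathbb R^J$ with its usual inner product, and

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Manifolds are topological, Hausdorff and without boundary. The open ball of radius $r$ about $0$ is $\mathbb B_r$. Entropies are convex, so they decrease. We use invariance of domain freely and follow Rockafellar [18] for Convex Analysis.

## 2. Tools

### 2.1. Means

Let $X$ be a manifold of dimension $J$ and $A$ a finite set of *types*. A *population* is a nonzero measure $\mu=\sum_{i=1}^N\lambda_i\delta_{(\alpha_i,x_i)}$ on $A\times X$ with $\lambda_i\ge0$. Its *composition* is its marginal on $A$. We write $\mu^z=\sum_i\lambda_i\delta_{(\alpha_i,z)}$. The classical case is that of a single type.

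**Definition 2.1.** A *mean* is a map $M$ from populations to $X$ with the following properties.

- **M1.** (Reflexivity) $M(\mu^z)=z$, and $M(t\mu)=M(\mu)$ for $t>0$.
- **M2.** (Associativity) $M(\mu+\nu)=M(\mu^{M(\mu)}+\nu)$.
- **M3.** (Cancellation) If $\mu,\mu'$ have the same composition and $M(\mu+\nu)=M(\mu'+\nu)$, then $M(\mu)=M(\mu')$.
- **M4.** (Continuity) For fixed $\alpha_1,\dots,\alpha_N$, the point $M(\mu)$ depends continuously on $(\lambda,x)\in(\mathbb R^N_+\setminus\{0\})\times X^N$.

The next result adapts the classical embedding argument [19, 20] to several types.

**Proposition 2.2.** *For every mean there are homeomorphisms $T_\alpha$ of $X$ onto open convex subsets of $E$ such that*

$$M(\mu)=z\iff\sum_i\lambda_i(T_{\alpha_i}x_i-T_{\alpha_i}z)=0. \tag{1}$$

Such a family $(T_\alpha)$ is called a *generator* of $M$.

**Proof.** Write $\mu\sim\mu'$ if the two populations have the same composition and the same mean. By M1–M3, this is equivalent to $t\mu\sim t\mu'$ and to $\mu+\nu\sim\mu'+\nu$. Hence the differences of equivalent populations form a subspace $\mathcal N$ of the finitely supported signed measures, and $\mu-\mu'\in\mathcal N$ implies $\mu\sim\mu'$.

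Fix $o\in X$, and let $T_\alpha x$ be the class of $\delta_{(\alpha,x)}-\delta_{(\alpha,o)}$ modulo $\mathcal N$. Then (1) holds. In particular, $T_\alpha$ is injective with convex range. By M4, its inverse is continuous on each simplex in the range. So the span $V_\alpha$ of the range has dimension $m\le J$, and the inverse is continuous on the relative interior $R$ of the range.

Choose $p$ with $T_\alpha p\in R$. The map $h(x)=M(\delta_{(\alpha,x)}+\delta_{(\alpha,p)})$ is continuous and injective, so its range is open. That range lies in $T_\alpha^{-1}(R)$, a countable union of embedded $m$-simplices. Baire's theorem gives $m=J$. Thus $T_\alpha^{-1}|_R$ is an open embedding, and $T_\alpha=2T_\alpha\circ h-T_\alpha p$ is continuous. Being injective, $T_\alpha$ is an open embedding into $V_\alpha$.

Finally, let $z_\varepsilon=M(\delta_{(\alpha,o)}+\varepsilon\delta_{(\gamma,x)})$. By (1),

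$$T_\gamma x-T_\gamma z_\varepsilon=\varepsilon^{-1}T_\alpha z_\varepsilon\in V_\alpha\cap V_\gamma .$$

Since $z_\varepsilon\to o$ as $\varepsilon\downarrow0$, we get $T_\gamma x\in V_\alpha$. So all the spaces $V_\alpha$ coincide, and we identify them with $E$. □

### 2.2. Convex functions

Recall that a closed convex proper function is *Legendre* if it is essentially smooth and essentially strictly convex.

**Fact 2.3.** (Bauschke and Borwein's Theorem 3.12, Proposition 3.16 and Theorem 8.1.(ii) in [4]) *Suppose $f$ is Legendre, $U=\operatorname{int}\operatorname{dom}f$, and $y\in U$. If a closed convex set $C$ meets $U$, then $D_f(\cdot,y)$ has a unique minimizer $Py$ on $C$. It is the only point of $C\cap U$ with $\langle\nabla f(y)-\nabla f(Py),C-Py\rangle\le0$, and*

$$D_f(c,Py)\le D_f(c,y)-D_f(Py,y)\qquad(c\in C\cap U).$$

*If finitely many such sets have a common point in $U$ and $\operatorname{dom}f^*$ is open, then successive projections, with each set used infinitely often, converge to a common point in $U$.*

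**Fact 2.4.** (Rockafellar's Theorems 25.6 and 26.1 and Section 24 in [18])

(i) *At an interior point of its domain, the subdifferential of a closed convex proper function is the convex hull of the limits of its gradients at nearby points.*

(ii) *Such a function, if differentiable on the nonempty interior of its domain, is essentially smooth exactly when it has no subgradients on the boundary.*

(iii) *A linear map is cyclically monotone exactly when it is symmetric and positive semidefinite.*

**Fact 2.5.** (Ball's Theorem 1 in [2]) *A $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and its graph is locally supported from below by a hyperplane at some point.*

## 3. Entropies and engines

In this section a *system* is a family $(T_\alpha)_{\alpha\in I}$ of continuous injections from a manifold $X$ of dimension $d\ge1$ into a Euclidean space $V$ of dimension $d$. These maps are open. The set $I$ of types may be infinite.

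Consider finitely many *agents*, each with a fixed type $\alpha_i$, a fixed weight $\lambda_i>0$ and a variable state $x_i$. A *step* replaces the states of a group $S$ of agents by a common state $z$ such that

$$\sum_{i\in S}\lambda_i(T_{\alpha_i}x_i-T_{\alpha_i}z)=0 .$$

The step is *pairwise* if $|S|=2$. A *cycle* is a finite sequence of steps that changes some state and ends with all states restored.

**Definition 3.1.** Let $I_0\subseteq I$ and $Z\subseteq X$. An *entropy* on $(I_0,Z)$ consists of functions $\varphi_\alpha:Z\to\mathbb R$ and $\beta:Z\to V$ with

$$\varphi_\alpha(x)\ge\varphi_\alpha(z)+\langle\beta(z),T_\alpha x-T_\alpha z\rangle\qquad(\alpha\in I_0,\ x,z\in Z). \tag{2}$$

It is *trivial* if $\beta$ is constant. An *engine* is a finite pair $(I_0,Z)$, with $I_0\neq\emptyset$ and $|Z|\ge2$, on which every entropy is trivial.

The inequalities (2) are of the kind introduced by Afriat [1]. They imply that no step increases $\sum_i\lambda_i\varphi_{\alpha_i}(x_i)$. The trivial entropies are given by $\beta\equiv b$ and $\varphi_\alpha=\langle b,T_\alpha\rangle+\text{const}$, so they form a vector space.

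### 3.1. Engines

For an array $\pi=(\pi_{\alpha xz})$ indexed by $I_0\times Z\times Z$, put

$$(\partial\pi)_{\alpha x}=\sum_z(\pi_{\alpha xz}-\pi_{\alpha zx}),\qquad(L\pi)_z=\sum_{\alpha,x}\pi_{\alpha xz}(T_\alpha x-T_\alpha z).$$

Think of $\pi_{\alpha xz}$ as the weight of type $\alpha$ sent from $x$ to $z$. Let $\mathcal P$ be the space of arrays in which every matrix $\pi_\alpha$ has zero row and column sums. Let $H=\{\rho\in V^Z:\sum_z\rho_z=0\}$.

**Lemma 3.2.** *Suppose $(I_0,Z)$ is an engine. Then $L\mathcal P=H$, and $L\pi=0$ for some array $\pi$ of strictly positive doubly stochastic matrices.*

**Proof.** Consider the polyhedral cone $\mathcal C=\{(\partial\pi,L\pi):\pi\ge0\}$. A pair $(\varphi,-\beta)$ is nonnegative on $\mathcal C$ exactly when (2) holds. So the dual cone of $\mathcal C$ is the subspace given by the trivial entropies, and $\mathcal C$ is its orthogonal complement. In particular, $\mathcal C$ is a subspace containing $\{0\}\times H$.

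Diagonal entries affect neither $\partial\pi$ nor $L\pi$. Hence a preimage of $(0,\rho)$ can be adjusted to lie in $\mathcal P$. This gives $H\subseteq L\mathcal P$, and the reverse inclusion follows by summing over $z$.

Let $\mathbf 1$ be the array of ones. Since $-(\partial\mathbf 1,L\mathbf 1)\in\mathcal C$, some $\pi\ge\mathbf 1$ has $\partial\pi=0$ and $L\pi=0$. Scale it down and increase its diagonal entries to make each $\pi_\alpha$ doubly stochastic. □

**Theorem 3.3.** ("engines run forever") *Suppose $(I_0,Z)$ is an engine.*

(i) *There is a cycle.*

(ii) *Suppose also that $F=\sum_{\alpha\in I_0}T_\alpha$ is injective and that the following holds.*

> **(P)** *If one step can take a group of agents of weight one to $z$, then finitely many pairwise steps within the group, using each pair, can take all its members arbitrarily close to $z$.*

*Then some finite family of agents of weight one has a divergent sequence of pairwise steps that uses each pair infinitely often.*

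In (P), the intermediate states may lie in larger domains to which the maps $T_\alpha$ extend.

**Proof.** Take $\pi$ from Lemma 3.2.

(i): By Birkhoff's theorem, $\pi_\alpha$ is a convex combination of permutations $\sigma_{\alpha k}$ of $Z$ with coefficients $\theta_{\alpha k}>0$. For each label $(\alpha,k)$, place one agent of type $\alpha$ and weight $\theta_{\alpha k}$ at every point of $Z$.

In one round, send the agent with label $(\alpha,k)$ and state $x$ to $\sigma_{\alpha k}(x)$. The agents sent to $z$ perform a step, because $(L\pi)_z=0$. After the round, each label again occupies every point once. All states are restored after finitely many rounds. Some state changes, since $\pi$ has positive off-diagonal entries.

(ii): For $y\in X^Z$ put $(L_y\pi')_z=\sum_{\alpha,x}\pi'_{\alpha xz}(T_\alpha y_x-T_\alpha z)$. The map $L_y$ sends $\mathcal P$ into $H$. If each $y_x$ is close to $x$, then $L_y\mathcal P=H$, with a uniformly bounded right inverse. For such $y$, the vector $L_y\pi$ is small, and it lies in $H$ provided that

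$$\sum_xF(y_x)=\sum_xF(x). \tag{3}$$

Hence there are disjoint compact neighbourhoods $K_x$ of the points $x\in Z$ and a number $\eta>0$ with this property: for each $y\in\prod_xK_x$ satisfying (3), some doubly stochastic array $\pi(y)\ge\eta$ has $L_y\pi(y)=0$.

Fix a large integer $N$. We use groups $G_x$, $x\in Z$, each containing $N$ agents of each type in $I_0$. Call a configuration *good* if, for some $y$ as above, every agent $i\in G_x$ satisfies

$$x_i\in K_x\quad\text{and}\quad\|T_{\alpha_i}x_i-T_{\alpha_i}y_x\|\le1/N .$$

Start with all members of $G_x$ at $x$. This configuration is good. The sum $\sum_iT_{\alpha_i}x_i=N\sum_xF(x)$ is conserved from then on.

Given a good configuration, round the entries of $N\pi(y)$ up or down to integers $k_{\alpha xz}$, keeping all row and column sums equal to $N$. This is possible because transportation polytopes with integer bounds have integer vertices. Form new groups $G'_z$ by assigning $k_{\alpha xz}$ agents of type $\alpha$ from $G_x$ to $G'_z$. Then

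$$\sum_{i\in G'_z}T_{\alpha_i}x_i=NF(z)+O(1),$$

uniformly in $N$ and $y$. Since $F$ is an open embedding, for large $N$ this sum equals $NF(y'_z)$ with $y'_z\in\operatorname{int}K_z$. By conservation, $y'$ satisfies (3). One step can take $G'_z$ to $y'_z$, so (P) leads to a good configuration again.

Repeat this round indefinitely. For large $N$ every $k_{\alpha xz}$ is at least $2$. Thus any two prescribed agents can be assigned to the same new group, and we can use each pair infinitely often. In every round some agent passes from one of the sets $K_x$ to another. So the sequence diverges. □

### 3.2. Systems without engines

Say that a set $P\subseteq I\times X$ *surrounds* $z$ if the vectors $T_\alpha x-T_\alpha z$, $(\alpha,x)\in P$, positively span $V$. In that case a finite subset of $P$ surrounds every point near $z$. Since $T_\gamma$ is open, each point is surrounded by finitely many pairs $(\gamma,p_j)$ with $p_j$ as close to it as we please.

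**Theorem 3.4.** ("a maximum principle or an entropy") *Suppose the system has no engine, and the finite set $P_0=\{(\gamma,p_j)\}_j$ surrounds $z_0$. Then at least one of the following holds.*

(a) *There is a nonempty open set $Q\ne X$ such that each $z\in X\setminus Q$ admits a vector $\ell$ with $\langle\ell,T_\alpha x-T_\alpha z\rangle<0$ for all $\alpha\in I$ and $x\in Q$.*

(b) *There is an entropy on $(I,X)$ with $\varphi_\gamma\ge0$, $\varphi_\gamma(z_0)=0$ and $\max_j\varphi_\gamma(p_j)=1$.*

**Proof.** Let $Q_1$ be the set of points surrounded by $P_0$. Let $Q_{k+1}$ consist of $Q_k$ and the points surrounded by $I\times Q_k$. The union $Q$ of these sets is open and contains $z_0$.

If $z\notin Q$, then $I\times Q$ does not surround $z$. So some $\ell\ne0$ has $\langle\ell,T_\alpha x-T_\alpha z\rangle\le0$ on $I\times Q$. The inequality is strict because $T_\alpha(Q)$ is open. Hence (a) holds unless $Q=X$, which we now assume.

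The *level* of $z$ is the least $k$ with $z\in Q_k$. Choose a finite set $P(z)$ surrounding $z$, equal to $P_0$ at level $1$ and contained in $I\times Q_{k-1}$ at level $k>1$. Call a finite pair $(I_0,Z)$ *saturated* if $z_0\in Z$ and $P(z)\subseteq I_0\times Z$ for all $z\in Z$. Every finite pair is contained in a saturated one: add $z_0$ and the $p_j$, and then descend through the levels.

A saturated pair carries a nontrivial entropy. After subtracting a trivial one, we may assume $\beta(z_0)=0$ and $\varphi_\alpha(z_0)=0$. Then (2) gives

$$0\le\varphi_\alpha(z)\le\langle\beta(z),T_\alpha z-T_\alpha z_0\rangle,\qquad\langle\beta(z),T_\alpha x-T_\alpha z\rangle\le\varphi_\alpha(x).$$

The last inequality bounds $\|\beta(z)\|$ in terms of the values of $\varphi$ on $P(z)$. The preceding one then bounds each $\varphi_\alpha(z)$. Put $m=\max_j\varphi_\gamma(p_j)$. By induction on the level,

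$$\|\beta(z)\|\le C_zm,\qquad0\le\varphi_\alpha(z)\le C_{\alpha,z}m,$$

with constants that do not depend on the saturated pair. The entropy is nontrivial, so $m>0$, and we scale it to make $m=1$.

Extend these normalized entropies by zero. They form a net indexed by the saturated pairs. By Tychonoff's theorem, the net has a pointwise cluster point, and this satisfies (b). □

**Lemma 3.5.** *Suppose $(\varphi,\beta)$ is an entropy on $(I,X)$. Then $\varphi_\alpha=g_\alpha\circ T_\alpha$ for closed convex functions $g_\alpha$ on $V$ such that $\Gamma(z):=\partial g_\alpha(T_\alpha z)$ does not depend on $\alpha$. In particular, each $\varphi_\alpha$ is continuous, and $\beta$ may be replaced by a locally bounded Borel function.*

**Proof.** Put $g_\alpha(u)=\sup_z\{\varphi_\alpha(z)+\langle\beta(z),u-T_\alpha z\rangle\}$. Then $g_\alpha\circ T_\alpha=\varphi_\alpha$ and $\beta(z)\in\partial g_\alpha(T_\alpha z)$. By Fact 2.4.(i), $\partial g_\alpha(T_\alpha z)$ is the convex hull of certain limits of $\beta(z_k)$ with $z_k\to z$. These limits belong to $\partial g_\gamma(T_\gamma z)$ for every $\gamma$. So the subdifferentials coincide. Finally, replace $\beta(z)$ by the element of least norm in $\Gamma(z)$. □

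## 4. Simple means

Let $M$ be a mean on a manifold $X$, with generator $(T_\alpha)$. A step now replaces the states of a group by their mean. We say that *random averaging converges* if the states converge in $X$ for every finite family of agents of weight one, all initial states, and every sequence of pairs that contains each pair infinitely often.

**Definition 4.1.** A set $Q\subseteq X$ is *closed under averaging* if it contains the mean of every population with states in $Q$. The mean is *simple* if $X$ is the only such set with more than one point.

Simplicity requires $J\ge2$ and more than one type. Proposition 4.3 gives a test for it.

**Theorem 4.2.** ("convergence forces an entropy") *Suppose $M$ is simple. Consider the following statements.*

(i) *Random averaging converges.*

(ii) *There is no cycle.*

(iii) *There are strictly convex functions $g_\alpha$ on $T_\alpha(X)$ such that $\partial g_\alpha(T_\alpha x)$ does not depend on $\alpha$.*

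*Then* (i)⇒(ii)⇔(iii). *Under* (iii):

- *Among all states $(y_i)$ with $\sum_i\lambda_iT_{\alpha_i}y_i=\sum_i\lambda_iT_{\alpha_i}x_i$, consensus at the mean is the unique minimizer of $\sum_i\lambda_ig_{\alpha_i}(T_{\alpha_i}y_i)$.*
- *Every run of random averaging that stays in a compact set converges to this consensus.*

*If $T_\alpha(X)=E$ for every $\alpha$, then all three statements are equivalent.*

**Proof.** Assume (i) or (ii). We first show that there is no engine. Under (ii), this is Theorem 3.3.(i). Under (i), note that $F$ is injective by (1) and M1. Cyclic pairwise averaging within a group converges, and its limit is a consensus with the same conserved sum. So (P) holds, and Theorem 3.3.(ii) applies.

By (1), the set $Q$ in Theorem 3.4.(a) would be closed under averaging. Hence (b) holds. Take $g_\alpha$ and $\Gamma$ from Lemma 3.5, and put $Z_b=\{x:b\in\Gamma(x)\}$ for $b\in E$. For every $\alpha$, this is the set of minimizers of $\psi_\alpha=\varphi_\alpha-\langle b,T_\alpha\rangle$. No step increases $\sum_i\lambda_i\psi_{\alpha_i}(x_i)$, so $Z_b$ is closed under averaging.

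If $Z_b=X$, then $g_\gamma$ is affine on the open set $T_\gamma(X)$. It is nonnegative there and vanishes at $T_\gamma z_0$, so it is zero. This contradicts (b). By simplicity, $Z_b$ has at most one point. Thus each $g_\alpha$ is strictly convex on $T_\alpha(X)$, and (iii) holds.

Now assume (iii). Put $\varphi_\alpha=g_\alpha\circ T_\alpha$, select a common subgradient $\beta(z)$, and let

$$R_\alpha(x;z)=\varphi_\alpha(x)-\varphi_\alpha(z)-\langle\beta(z),T_\alpha x-T_\alpha z\rangle .$$

This is positive for $x\ne z$. A step to $z$ lowers $\Phi=\sum_i\lambda_i\varphi_{\alpha_i}(x_i)$ by $\sum_{i\in S}\lambda_iR_{\alpha_i}(x_i;z)$. This proves (ii) and the minimum property.

For convergence we follow the proof of Theorem 8.1 in [4]. Let $(x^t)$ be a run in a compact set, and suppose that $x^{t_k}\to\bar x$, where $\bar x$ is not a consensus. Let $s_k\ge t_k$ be the first time at which the next pair $\{i,j\}$ has $\bar x_i\ne\bar x_j$. Between $t_k$ and $s_k$, the sum $\sum_iR_{\alpha_i}(x_i^t;\bar x_i)$ does not increase. Hence $x^{s_k}\to\bar x$. By continuity, the steps at the times $s_k$ lower $\Phi$ by amounts that are eventually bounded away from zero. This is impossible. So every cluster point is a consensus, and conservation identifies it with the mean.

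Finally, if $T_\alpha(X)=E$, then $R_\alpha(\cdot;z)$ has compact lower level sets. Since $\sum_iR_{\alpha_i}(x^t_i;z)$ does not increase, every run stays in a compact set. □

**Proposition 4.3.** *Suppose $J\ge2$ and, for some type $\gamma$, the maps $T_\alpha\circ T_\gamma^{-1}$ are $C^1$. Suppose that at no point do their derivatives have a common invariant subspace other than $\{0\}$ and $E$. Then $M$ is simple.*

*If, in addition, Theorem 4.2.(iii) holds, then each $g_\alpha$ is differentiable and $\beta=\nabla g_\alpha\circ T_\alpha$ is a homeomorphism onto an open set. Moreover, with $f_\alpha=g_\alpha^*$,*

$$\beta(M(\mu))=\operatorname*{argmin}_b\sum_i\lambda_iD_{f_{\alpha_i}}(b,\beta(x_i)).$$

**Proof.** Use $T_\gamma$ as coordinates. Then $X$ is open and convex, and $T_\gamma$ is the identity.

Let $Q$ be closed under averaging, with more than one point. Then $Q$ is convex, and its closure $\bar Q$ in $X$ is closed under averaging. For $x,z\in\bar Q$, the mean $m_\varepsilon$ of $\delta_{(\gamma,z)}+\varepsilon\delta_{(\alpha,x)}$ satisfies

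$$m_\varepsilon=z+\varepsilon(T_\alpha x-T_\alpha m_\varepsilon).$$

So $T_\alpha x-T_\alpha z$ lies in the tangent cone to $\bar Q$ at $z$. Letting $x\to z$, we see that $DT_\alpha(z)$ maps this cone into itself, and hence also its lineality space.

At a relative interior point, this shows that $Q$ has interior. If $Q\ne X$, then $X$ contains a boundary point of $Q$ at which the tangent cone is a half-space. Its bounding hyperplane would be invariant. So $M$ is simple.

Now assume (iii), and put $g=g_\gamma$. The functions $\varphi_\alpha$ are locally Lipschitz, and (2) gives

$$\nabla\varphi_\alpha=(DT_\alpha)^{\mathsf T}\nabla g\quad\text{almost everywhere.} \tag{4}$$

Fix $z$, and put $A_\alpha=DT_\alpha(z)$ and $h=g'(z;\cdot)$. As $t\downarrow0$, we have $\nabla g(z+t\xi)\to\nabla h(\xi)$ locally boundedly and almost everywhere (Theorem 24.6 in [18]). By (4), $A_\alpha^{\mathsf T}\nabla h$ is curl-free. So if $S$ is a Hessian of a mollification $\tilde h$ of $h$, then every $SA_\alpha$ is symmetric.

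The kernel of any symmetric $S$ with this property is invariant under all $A_\alpha$. Thus $S$ is zero or invertible. If $h$ is not linear, some Hessian $G$ is therefore positive definite. Any other Hessian $S$ is a multiple of $G$, because $S-tG$ is singular for some real $t$. Hence $\nabla^2\tilde h=m(\xi)G$. Symmetry of third derivatives and $J\ge2$ force $m$ to be constant. This is impossible, since $\tilde h$ is Lipschitz.

So $h$ is linear, and the common subdifferential at $z$ is a singleton. The map $\beta$ is continuous and injective, and $\nabla f_\alpha(\beta(x))=T_\alpha x$ by strict convexity. By (1), the convex function in the statement has an isolated critical point at $\beta(M(\mu))$. This is its unique minimizer. □

## 5. Triangular means

From now on $X=U$ is a nonempty open convex subset of $E$. Each agent also carries a fixed *target* $c_i\in U$. We seek a solution of the consistent difference equations

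$$x_i-x_j=c_i-c_j\qquad\text{for all }i,j.$$

**Definition 5.1.** An *aligned step* replaces the states $(x_i)_{i\in S}$ of a group by states $(c_i+z)_{i\in S}$ in $U$ that have the same mean. The *relaxation method* consists of performing aligned steps.

The method is *well posed* if there is always exactly one such $z$. A well-posed method *converges* if the states converge in $U$ for every finite family of agents of weight one, all targets and initial states, and every sequence of pairs that contains each pair infinitely often.

By (1), an aligned step is characterized by

$$\sum_{i\in S}\lambda_iT_{\alpha_i}(c_i+z)=\sum_{i\in S}\lambda_iT_{\alpha_i}x_i .$$

For a Bregman mean, Fact 2.3 identifies it with the Bregman projection onto a translate of the diagonal in $E^S$.

**Definition 5.2.** A generator is *triangular* if there is an orthogonal decomposition $E=E_1\oplus\dots\oplus E_m$, written $x=(x^1,\dots,x^m)$, with the following property for all $\alpha$ and $k$. The $k$th component of $T_\alpha x$ depends only on $x^1,\dots,x^k$, and as a function of $x^k$ it is the gradient of a strictly convex function.

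We shall find the blocks one at a time. Suppose $Y,W\subseteq E$ are nonzero subspaces of equal dimension such that

$$x-y\in Y\ \Longrightarrow\ T_\alpha x-T_\alpha y\in W\qquad(\alpha\in A,\ x,y\in U). \tag{5}$$

Let $O$ be a nonempty bounded open convex set with closure in $U$. Choose $r>0$ with $K:=\operatorname{cl}(O+\mathbb B_{3r})\subseteq U$. The *local system* has types $(\alpha,c)$ with $c\in O+\mathbb B_{2r}$, states $e\in Y\cap\mathbb B_r$, and maps

$$e\mapsto T_\alpha(c+e)-T_\alpha c\in W .$$

Its steps are aligned steps, written in terms of the errors $e_i=x_i-c_i$.

Let $\mathcal B(O)$ be the set of linear maps $B:W\to Y$ such that, for all $\alpha$ and all $c\in O$, the map $e\mapsto B(T_\alpha(c+e)-T_\alpha c)$ is the gradient of a convex function on $(O-c)\cap Y$. This is a closed convex cone.

A tilde denotes mollification along $Y$ with radius less than $r/2$. Locally uniform limits of gradients of convex functions are again such gradients. So $B\in\mathcal B(O)$ whenever $B\,D\tilde T_\alpha(x)$ is symmetric and positive semidefinite for all $\alpha$, all $x\in O$ and all mollifications. Here $D$ is the derivative along $Y$.

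**Lemma 5.3.**

(i) *Suppose $(\varphi,\beta)$ is an entropy on the whole local system, with $\beta$ Borel and locally bounded. Then $D\tilde\beta(e)^{\mathsf T}\in\mathcal B(O)$ whenever $\|e\|<r/2$.*

(ii) *If the local system has no engine, then $\mathcal B(O)\ne\{0\}$.*

**Proof.** (i): Summing (2) around a closed polygon $(e_k)$ gives

$$\sum_k\langle\beta(e_k),T_\alpha(c+e_{k+1})-T_\alpha(c+e_k)\rangle\le0 .$$

Fix $x\in O$ and a closed polygon $(\xi_k)$ in $Y$. For small $t>0$, apply this with $e_k=e+t\xi_k+h$ and $c=x-e-h+h'$. Integrate in $h$ and $h'$ against two mollifiers. The increments of $\tilde T_\alpha$ sum to zero, so

$$\sum_k\big\langle\tilde\beta(e+t\xi_k)-\tilde\beta(e),\ \tilde T_\alpha(x+t\xi_{k+1})-\tilde T_\alpha(x+t\xi_k)\big\rangle\le0 .$$

Divide by $t^2$ and let $t\downarrow0$. It follows that $D\tilde T_\alpha(x)^{\mathsf T}D\tilde\beta(e)$ is cyclically monotone. Now use Fact 2.4.(iii).

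(ii): Apply Theorem 3.4 with $z_0=0$ and $\|p_j\|<r/2$.

*Case* (a). Choose a point of $Q$ close to a boundary point of $Q$ in $Y\cap\mathbb B_r$. The largest open ball of $Y$ about this point that lies in $Q$ touches the complement of $Q$ at some $z\in\mathbb B_r$. Let $n$ be the outer unit normal of the ball at $z$, and take $\ell$ from (a).

For $x\in O$, the function $e\mapsto\langle\ell,\tilde T_\alpha(x+e-z)\rangle$ attains its maximum over the closed ball at $z$. So $D\tilde T_\alpha(x)^{\mathsf T}\ell$ is a nonnegative multiple of $n$. Therefore $0\ne n\ell^{\mathsf T}\in\mathcal B(O)$.

*Case* (b). Choose $\beta$ as in Lemma 3.5, and suppose $\mathcal B(O)=\{0\}$. By (i), $\beta$ equals a constant $b$ almost everywhere on $Y\cap\mathbb B_{r/2}$. By (2) and continuity, $g_\gamma$ is then affine on the image of this ball. It is nonnegative and vanishes at the image of $0$, so it vanishes on that whole image. This contradicts $\max_j\varphi_\gamma(p_j)=1$. □

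**Theorem 5.4.** *Suppose $M$ is a mean on $U$ with generator $(T_\alpha)$. Then the following are equivalent.*

(i) *The relaxation method has no cycle.*

(ii) *The generator $(BT_\alpha)$ is triangular for some invertible linear map $B$.*

*Both statements hold if the relaxation method is well posed and converges.*

**Proof.** Under (i), no local system has an engine, by Theorem 3.3.(i). The same is true if the method is well posed and converges. Indeed, uniqueness of aligned steps makes $F$ injective. It also identifies the limit of cyclic pairwise steps within a group with the aligned step of that group. So (P) holds, and Theorem 3.3.(ii) applies.

We deduce (ii) from the absence of engines. Start with $Y_0=W_0=E$. Suppose $Y_{k-1}$ and $W_{k-1}$ are nonzero, have equal dimension and satisfy (5). The closed cones $\mathcal B(O)$ are nonzero and decrease as $O$ increases. By compactness of the unit sphere, some $B_k\ne0$ belongs to all of them. Put

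$$E_k=\operatorname{range}B_k,\qquad Y_k=Y_{k-1}\cap E_k^\perp,\qquad W_k=\ker B_k\subseteq W_{k-1}.$$

Then $\dim Y_k=\dim W_k<\dim Y_{k-1}$. Extend $B_k$ by zero on $W_{k-1}^\perp$.

On each slice of $U$ parallel to $Y_{k-1}$, the map $B_kT_\alpha$ is the gradient of a convex function. Its values lie in $E_k$, so the function and its gradient are constant along $Y_k$. Hence $Y_k$ and $W_k$ satisfy (5).

This convex function is strictly convex modulo $Y_k$. Otherwise its gradient would be constant on a segment not parallel to $Y_k$. Then $T_\alpha$ would map a convex set of dimension $\dim Y_k+1$ continuously and injectively into a translate of $W_k$, which is impossible.

The construction ends when $Y_m=W_m=\{0\}$. Let $B=\sum_kB_k$. If $Bv=0$, then $v$ belongs successively to $W_1,\dots,W_m$. So $B$ is invertible, and $(BT_\alpha)$ is triangular.

Conversely, assume (ii), and consider a sequence of aligned steps that restores all states. Suppose the first $k-1$ components of every state stay fixed. Let $f_i$ be the strictly convex function of $x_i^k$ given by Definition 5.2. A step from $(x_i)$ to $(y_i)$ lowers

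$$\sum_i\lambda_i\big(\langle\nabla f_i(x_i^k),x_i^k-c_i^k\rangle-f_i(x_i^k)\big)$$

by $\sum_{i\in S}\lambda_iD_{f_i}(y_i^k,x_i^k)$. This is because $y_i^k-c_i^k$ is the same for all $i\in S$ and $\sum_{i\in S}\lambda_i\nabla f_i$ is conserved. So the $k$th components stay fixed as well. By induction, no state changes. □

## 6. Examples

### 6.1. Matrix weights

Let $(A_\alpha)$ be finitely many real $J\times J$ matrices whose convex combinations are all invertible. They define the mean

$$M(\mu)=\Big(\sum_i\lambda_iA_{\alpha_i}\Big)^{-1}\sum_i\lambda_iA_{\alpha_i}x_i .$$

**Corollary 6.1.** *Random averaging converges for this mean if and only if there are an invertible matrix $B$ and an orthogonal decomposition of $E$ for which every $BA_\alpha$ is block lower triangular, with symmetric positive definite diagonal blocks.*

**Proof.** Aligned steps are ordinary steps applied to the errors $x_i-c_i$. So necessity follows from Theorem 5.4.

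For sufficiency we use a theorem of Güntürk and Thao [10]. Given finitely many subspaces of a Euclidean space, there is a constant $C$ such that every sequence of orthogonal projections onto them satisfies $\sum_t\|v_{t+1}-v_t\|\le C\|v_0\|$.

The $k$th components of the states evolve by $v_{t+1}=P_tv_t+w_t$. Here $P_t$ is an orthogonal projection for the inner product given by the $k$th diagonal blocks. The norm of $w_t$ is at most a constant times the displacement of the earlier components. By linearity and induction on $k$, each component travels a finite distance. □

**Example 6.2.** For small $\varepsilon>0$, take the identity matrix $\mathrm{Id}$ together with

$$\mathrm{Id}+\varepsilon\begin{pmatrix}1&0&0\\0&2&0\\0&0&3\end{pmatrix},\qquad\mathrm{Id}+\varepsilon\begin{pmatrix}0&2&1\\1&0&1\\1&1&0\end{pmatrix}.$$

These matrices have no nontrivial common invariant subspace, so there can be only one block. The first two matrices force $B=\operatorname{diag}(b_1,b_2,b_3)$. The third forces $2b_1=b_2=b_3=b_1$. Thus random averaging diverges for some finite population, however small $\varepsilon$ is.

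### 6.2. Nonlinear means

**Example 6.3.** ("linearization is not enough") On $\mathbb R^2$, with coordinates $(s,t)$, let

$$T_0=(s,t),\qquad T_1=(s,2t),\qquad T_2=\big(3s+t+\tfrac12\sin(s+t),\ s+3t\big).$$

These maps are strongly monotone, so (1) defines a mean. Put $p=1+\frac12\cos(s+t)$. The off-diagonal entries of $DT_2$ are $p$ and $1$, so the mean is simple by Proposition 4.3.

At every point, all three matrices $\operatorname{diag}(1,p)\,DT_\alpha$ are symmetric and positive definite. Hence the linearization of random averaging at any consensus is a method of orthogonal projections.

Nevertheless, random averaging diverges for some population. Otherwise Theorem 4.2 and (4) would give a strictly convex $g$ for which each $\nabla^2g\,DT_\alpha$ is symmetric in the sense of distributions. For $\alpha=1$ this says $g_{st}=0$, and for $\alpha=2$ it then says $pg_{ss}=g_{tt}$.

Differentiating in $s$ gives $g_{sss}=-(\log p)_s\,g_{ss}$. Differentiating this in $t$ gives $(\log p)_{st}\,g_{ss}=0$. The first factor vanishes only on isolated lines $s+t=\text{const}$, while $g_{ss}$ does not depend on $t$. So $g_{ss}=0$, a contradiction.

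**Example 6.4.** ("pooled variance") The generator $T(s,t)=(s,\,t+s^2)$ on $\mathbb R^2$ gives the usual rule for pooling averages $s$ and variances $t$. It is triangular, and the relaxation method is well posed and has no cycle.

This mean is not a Bregman mean. Any other generator has the form $BT+\text{const}$. Symmetry of $B\,DT$ at all points forces $B_{22}=0$, so a potential would be affine in $t$.

## 7. A Kolmogorov–Nagumo theorem for Legendre functions

Example 6.4 shows that absence of cycles does not always suffice. What it lacks is stability that is independent of the size of the population. The *average error* of a configuration is $\sum_i\lambda_i\|x_i-c_i\|\big/\sum_i\lambda_i$.

**Definition 7.1.** The relaxation method is *uniformly stable* if, for every compact $K\subseteq U$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. For any finite family of agents, a finite sequence of aligned steps with all targets and states in $K$ that starts with average error at most $\delta$ ends with average error at most $\varepsilon$.

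The mean is *reducible* if there is a linear map $\Pi$ of rank strictly between $0$ and $J$ such that $\Pi M(\mu)$ depends only on the types, the weights and the vectors $\Pi x_i$. Otherwise it is *irreducible*.

**Theorem 7.2.** *Suppose $M$ is a mean on a nonempty open convex set $U\subseteq E$. Then the following are equivalent.*

(i) *There are Legendre functions $f_\alpha$ with $\operatorname{int}\operatorname{dom}f_\alpha=U$ such that*

$$M(\mu)=\operatorname*{argmin}_z\sum_i\lambda_iD_{f_{\alpha_i}}(z,x_i).$$

(ii) *The relaxation method is well posed and uniformly stable.*

*If $M$ is irreducible, then these statements are equivalent to* (iii) *and follow from* (iv):

(iii) *The relaxation method is well posed and has no cycle.*

(iv) *The relaxation method is well posed and converges.*

*Conversely,* (i) *implies* (iv) *whenever all the sets $\operatorname{dom}f_\alpha^*$ are open.*

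**Proof.** Assume (i), and apply Fact 2.3 to the Legendre function $\sum_i\lambda_if_{\alpha_i}(x_i)$. It shows that $(\nabla f_\alpha)$ is a generator, that (iii) holds, and that (iv) holds if the conjugates have open domains.

It also shows that $\sum_i\lambda_iD_{f_{\alpha_i}}(c_i,x_i)$ never increases. On $K\times K$, each $D_{f_\alpha}$ is continuous and vanishes exactly on the diagonal. So for every $\eta>0$ there is $C$ with

$$D_{f_\alpha}(c,x)\le\eta+C\|x-c\|,\qquad\|x-c\|\le\eta+CD_{f_\alpha}(c,x)\qquad(c,x\in K).$$

These two estimates give (ii).

For the converse implications, fix a generator $(T_\alpha)$.

*Claim 1: If the method is well posed and some generator consists of gradients of strictly convex functions $f_\alpha$ on $U$, then* (i) *holds.*

Let $f$ be the closure of $f_\alpha$. By (1) and Fact 2.4.(ii), it suffices to exclude $u\in\partial f(q)$ with $q\in\operatorname{bd}U$.

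Fix $y\in U$. For small $t>0$, the points $c_1=q+t(y-q)$ and $c_2=y+t(y-q)$ lie in $U$. For small $s>0$, we have $su+(1-s)\nabla f(y)=\nabla f(x)$ for some $x\in U$. Take two agents of type $\alpha$ at $x$, with targets $c_1,c_2$ and weights $s,1-s$. Their aligned step yields points $q+w$ and $y+w$ in $U$ with

$$s\big(\nabla f(q+w)-u\big)+(1-s)\big(\nabla f(y+w)-\nabla f(y)\big)=0 .$$

Take the inner product with $w$. Monotonicity of $\partial f$, which is strict on $U$, gives $w=0$. Then $q\in U$, a contradiction. This proves Claim 1.

Suppose $M$ is irreducible and (iii) or (iv) holds. Theorem 5.4 provides a triangular generator. By strict monotonicity of its first block, the first component of the mean is determined by the types, the weights and the first components of the states. So there is only one block, and Claim 1 gives (i).

It remains to prove (ii)⇒(i). Use the local system of Section 5 with $Y=W=E$. Write $I$ for its set of types.

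*Claim 2: For every $\gamma\in I$ and every nonzero $e_1\in\mathbb B_r$, the local system has an entropy with $\varphi\ge0$ and $\varphi_\gamma(e_1)>2\varphi_\gamma(0)$.*

Let $3\kappa$ be the number $\delta$ that uniform stability assigns to $K$ and $\varepsilon=\|e_1\|/3$. All measures, arrays and functions in this step are finitely supported. For a signed measure $\nu$ on $I\times\mathbb B_r$ and a function $\rho:\mathbb B_r\to E$, put

$$p(\nu,\rho)=\inf\Big\{\int(\|e\|+\kappa)\,d\mu\ :\ \mu\ge0,\ \pi\ge0,\ \mu-\partial\pi\ge\nu,\ L\pi=\rho\Big\}.$$

Every point is surrounded, so $p$ is finite. It is nonnegative and sublinear.

Let $\nu_1$ be the unit mass at $(\gamma,e_1)$. We show that $p(\nu_1,0)\ge3\kappa$. Take a feasible pair $\mu,\pi$. The total mass $|\mu|$ is at least $1$. If $|\mu|\ge3$, the integral is at least $3\kappa$.

Suppose $|\mu|<3$, and let $\tau=\sum\pi_{\alpha xz}\delta_{(\alpha,x)}$. Since $L\pi=0$, any population that dominates $\tau$ can be changed by $-\partial\pi$ through finitely many steps. Starting from $k\mu+\tau$, we can do this $k$ times, because

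$$k\mu+\tau-j\,\partial\pi=(k-j)\mu+j(\mu-\partial\pi)+\tau\ge j\nu_1+\tau\qquad(0\le j\le k).$$

Weights are subdivided only finitely often in this process. Making the subdivisions in advance, we obtain a run of a fixed finite family of agents.

For large $k$, its final average error is at least $k\|e_1\|/(k|\mu|+|\tau|)>\varepsilon$. So its initial average error exceeds $3\kappa$. Letting $k\to\infty$ gives $\int\|e\|\,d\mu\ge3\kappa|\mu|\ge3\kappa$, as required.

By the Hahn–Banach theorem, there is a linear functional

$$(\nu,\rho)\mapsto\int\varphi\,d\nu+\sum_z\langle\beta(z),\rho(z)\rangle$$

that is dominated by $p$ and agrees with $p$ at $(\nu_1,0)$. Testing it on positive and negative point masses gives $0\le\varphi_\alpha(e)\le\|e\|+\kappa$. Testing it on $(-\partial\pi,L\pi)$, where $\pi$ has a single positive entry, gives (2). Thus $\varphi_\gamma(e_1)\ge3\kappa$ and $\varphi_\gamma(0)\le\kappa$. This proves Claim 2.

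*Claim 3: $\mathcal B(O)$ contains an invertible map.*

Fix $\alpha\in A$. Let $B,B'\in\mathcal B(O)$, with $BT_\alpha=\nabla f$ and $B'T_\alpha=\nabla f'$ on $O$. Suppose $(B+B')^{\mathsf T}v=0$. Then $f+f'$ is constant in the direction $v$. The mollified Hessians of $f$ and $f'$ are positive semidefinite, so both annihilate $v$. Hence $\langle\nabla f,v\rangle=\langle T_\alpha,B^{\mathsf T}v\rangle$ is constant on $O$. Since $T_\alpha(O)$ is open, $B^{\mathsf T}v=0$. Therefore

$$\ker(B+B')^{\mathsf T}=\ker B^{\mathsf T}\cap\ker B'^{\mathsf T}.$$

Choose $B_0\in\mathcal B(O)$ of maximal rank, and put $Y'=\ker B_0^{\mathsf T}$. Then $B^{\mathsf T}$ vanishes on $Y'$ for every $B\in\mathcal B(O)$.

Suppose $Y'\ne\{0\}$, and fix $c\in O$. The map $B_0T_\alpha$ is constant along $Y'$ in $O$. So $e\mapsto T_\alpha(c+e)-T_\alpha c$ maps a neighbourhood of $0$ in $Y'$ onto a neighbourhood of $0$ in $\ker B_0$. We can therefore choose nonzero $e_1,e_2\in Y'\cap\mathbb B_{r/4}$ with

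$$T_\alpha(c+e_1)+T_\alpha(c+e_2)=2T_\alpha c .$$

Apply Claim 2 with $\gamma=(\alpha,c)$, and take $g_\gamma$ and a Borel $\beta$ from Lemma 3.5. Since $\varphi_\gamma(e_1)+\varphi_\gamma(e_2)>2\varphi_\gamma(0)$, the function $g_\gamma$ is not affine between the images of $e_1$ and $e_2$.

On the other hand, Lemma 5.3.(i) shows that every $\tilde\beta$ is constant along $Y'$ in $\mathbb B_{r/2}$. So $\beta(e+e_1)=\beta(e+e_2)$ for almost every small $e$. For such $e$, the function $g_\gamma$ has a common subgradient at the images of $e+e_1$ and $e+e_2$, and is thus affine between them. Letting $e\to0$ gives a contradiction. This proves Claim 3.

Finally, let $\mathcal L(O)$ be the vector space of linear maps $B$ for which every $BT_\alpha$ is a gradient on $O$. These spaces decrease as $O$ increases, so they are eventually constant. Choose $O$ that large, and take an invertible $B\in\mathcal B(O)$. Then $BT_\alpha=\nabla f_\alpha$ on all of $U$. The function $f_\alpha$ is convex on $O$ and its gradient is injective. By Fact 2.5, it is strictly convex on $U$. Claim 1 now gives (i). □

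**Remark 7.3.**

- For $J\ge2$, the coordinatewise Pythagorean means are reducible. They are covered by the equivalence of (i) and (ii). Example 6.4 shows that irreducibility cannot be omitted from (iii)⇒(i).
- As in [4], "random" refers to every order that uses each pair infinitely often. We make no claim about almost sure convergence when pairs are drawn independently. We also give no bound on the size of a divergent population.
- Banerjee, Guo and Wang [3] and Chodrow [5] characterize Bregman distances by their relation to the arithmetic mean. Csiszár [6] characterizes the separable ones by axioms, including locality, on projections onto all affine constraints. Here only a mean is given, and even the identification $B$ of its conserved quantities with dual vectors has to be found.
- Obtaining an entropy by Hahn–Banach separation, as in Claim 2, is an idea used in thermodynamics by Feinberg and Lavine [7]. They impose a Kelvin–Planck law on the closure of a cone of processes. Lieb and Yngvason [13] start from an accessibility order with a stability axiom. Theorems 4.2 and 5.4 need no such limiting assumption, because their hypotheses concern each finite population separately.
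- Relation (4) is the entropy condition for conservation laws, and its link with symmetrization goes back to Godunov [9] and to Friedrichs and Lax [8].
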